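# Adaptive State Observation and Model Identification without Excitation for Analytic Model Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive observer of Bin and Marconi, in which a discrete-time identifier tunes an extended high-gain observer. The plant is in canonical form, has no control input, and evolves in a known compact set. The existing theory needs the identifier to be input-to-state stable around its optimal parameter, which in practice means excitation or a biasing regularization. We remove this condition for every analytic model set with a compact parameter set, whether or not the parametrization is linear or identifiable. With fast enough sampling and a large enough gain, unregularized least squares then gives exponential convergence of the state estimate at a prescribed rate, up to terms linear in the disturbances and in the prediction error of the best model. The constants are the same for all solutions. The trade-off between noise and model error is optimal up to a constant whenever the order is at least two and some model has an interior equilibrium or periodic orbit. Among Denjoy–Carleman classes closed under differentiation, the result extends exactly to the quasianalytic ones. We also sharpen the asymptotic bounds for identifiers that satisfy the original stability condition.

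**Index Terms.** Adaptive observers, high-gain observers, least squares, lack of excitation, Markov inequalities.

## I. Introduction

### A. Problem Description and Literature Overview

The plants studied in this paper are described by

$$
\dot x_i=x_{i+1}+d_i\quad(i<n),\qquad \dot x_n=\phi(x)+d_n,\qquad y=x_1+\nu, \tag{1}
$$

with $x_i\in\mathbb R^p$. The function $\phi$, the disturbance $d$ and the noise $\nu$ are unknown. From $y$, one wants to estimate $x$ and to select, in a given family $\hat\phi(\theta,\cdot)$, a model that predicts $\phi(x)$. The family need not contain $\phi$.

Classical convergence results for adaptive observers assume a true parameter and persistent excitation [2]–[4]. Bin and Marconi [1] dispensed with the true parameter by coupling an observer of gain $g$ with a generic identifier. If the identifier is input-to-state stable around an optimal parameter $\theta^\star$ with prediction error $\varepsilon^\star$, their main theorem gives

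$$
\limsup|\hat x_i-x_i|\le\max\big\{g^{i-n}\limsup|\varepsilon^\star|,\ r g^{i-1}\limsup|(g^{-1}d_1,\dots,g^{-n}d_n,\nu)|\big\}, \tag{2}
$$

and bounds $\theta-\theta^\star$ by a function of $\varepsilon^\star$ and the disturbances. The stability condition is verified in [1] for linear parametrizations, using either an excitation-type assumption or a regularization that biases the estimate. Related designs appear in output regulation [5] and with Gaussian process models [6].

Several later works weaken the excitation assumption. Excitation on one finite interval is used in [7], [8], for linear parametrizations. Tomei and Marino [9] obtain exponential state convergence without persistent excitation when the parameters enter linearly and the regressor is measured. For general discrete-time systems, Muntwiler, Köhler and Zeilinger [10] show that small noise can make standard estimators diverge when excitation is missing. They assume that a robustly stable estimator exists, and construct a finite-horizon estimator that is stable up to a bias. Finally, exact differentiators [11], [12] need no model, but their error is a fractional power of the noise level.

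### B. Objectives, Results and Organization of the Paper

We seek linear error bounds, with no bias term, that hold uniformly over all solutions. Without excitation the parameter estimate cannot be robust. The observer, however, uses the model only through its time derivative along the solution. It is therefore enough that two models with close values along the solution also have close derivatives. We call this the *Markov Property*, and prove that it holds automatically for analytic model sets.

Section II describes the observer, and Section III states the results. Section IV constructs identifiers, and Section V gives examples. The proofs are in the Appendix.

### C. Contribution of the Paper

Compared with [1, Theorem 1], we obtain the following.

1. For quasianalytic model sets and fast sampling, the identifier only has to fit its recent data. The error bound holds at all times, has a prescribed exponential rate, and involves the best model in the set.
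2. For the identifiers of [1], the factor $g^{i-n}$ in (2) improves to $g^{i-n-1}$. Without disturbances, the asymptotic parameter error is $O(1/g)$ however poor the model set is.
3. Lower bounds, valid for all estimators, show that the gains and the quasianalyticity hypothesis are sharp in the sense of Theorem 2.

The first item is the main contribution. In contrast with [9], the regressor may depend on unmeasured states and the parametrization may be nonlinear. In contrast with [10], the existence of a robust estimator is proved, and finite memory causes no bias. Those works allow inputs and other system structures, which we do not treat.

The observer and the small-gain scheme come from [1]. Ascending chains of ideals were used to bound oscillations by Bautin and in [13], [14], and they are a standard tool in observability theory [15]. Our interpolation step follows a classical argument of de la Vallée Poussin. The lower bounds use the two-signal argument familiar from differentiation [11], [12].

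### D. Notation

We write $|\cdot|$ for the maximum norm and its induced matrix norm, and $|u|_I$ for the supremum of $|u|$ on an interval $I$. Given $\lambda>0$, we set

$$\|u\|_t:=\sup_{0\le s\le t}\mathrm e^{-\lambda(t-s)}|u(s)|.$$

Suprema and upper limits of signals defined almost everywhere are essential ones. Upper limits are taken as time tends to infinity. Denjoy–Carleman classes are recalled in Appendix D. The real analytic functions form a quasianalytic one.

## II. The Adaptive Observer

Write (1) as $\dot x=Ax+B\phi(x)+d$, $y=Cx+\nu$. Fix compact sets $X\subset\mathbb R^{np}$, $\Xi\subset\mathbb R^p$ and $\Theta\subset\mathbb R^{n_\theta}$.

A tuple $(\phi,x,d,\nu)$ satisfying (1) on $[0,\infty)$ is an *admissible solution* if $\phi$ is locally Lipschitz, $d$ and $\nu$ are measurable and locally essentially bounded, and $(x(t),\phi(x(t)))\in X\times\Xi$ for all $t$.

The model set is $\mathcal M=\{\hat\phi(\vartheta,\cdot):\vartheta\in\Theta\}$.

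**Assumption 1.** The map $\hat\phi:\mathbb R^{n_\theta}\times\mathbb R^{np}\to\mathbb R^p$ is differentiable in $x$, and $\hat\phi$ and $\partial_x\hat\phi$ are locally Lipschitz.

The sampling times $0=t_0<t_1<\cdots$ satisfy $0<\underline T\le t_{j+1}-t_j\le\overline T$. With $\hat x_{n+1}:=\xi$ and $g\ge1$, the observer is

$$
\begin{aligned}
\dot{\hat x}_i&=\hat x_{i+1}+g^iK_i(y-\hat x_1),\qquad i=1,\dots,n,\\
\dot\xi&=\psi(\theta,\hat x,\xi)+g^{n+1}K_{n+1}(y-\hat x_1),\\
z_j&=F\big(z_{j-1},\alpha_{\rm in}(j),\alpha_{\rm out}(j)\big),\qquad \theta_j=\gamma(z_j).
\end{aligned}\tag{3}
$$

Here $\hat x=(\hat x_1,\dots,\hat x_n)$, the data are $(\alpha_{\rm in}(j),\alpha_{\rm out}(j))=(\hat x(t_j),\xi(t_j))$, and $\theta(t)=\theta_j$ on $[t_j,t_{j+1})$. This is the hybrid observer of [1], written in terms of its jump times.

### A. The Identifier

Let $\Pi$ map each point of $\mathbb R^{np}$ to a nearest point of $X$. The residual of the model $\vartheta$ on the $l$-th datum is

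$$\rho_l(\vartheta):=\big|\alpha_{\rm out}(l)-\hat\phi\big(\vartheta,\Pi(\alpha_{\rm in}(l))\big)\big|.$$

**Definition 1 (Fit Requirement).** The identifier $(F,\gamma)$ satisfies the Fit Requirement with positive constants $(H,\lambda,\kappa)$ if $\gamma$ takes values in $\Theta$ and the following holds. For each $z_0$ there is $\kappa_0\ge0$ such that, for all data and sampling sequences, all $j\ge1$ and all $\vartheta\in\Theta$,

$$
\max_{\substack{1\le l\le j\\ t_j-t_l\le H}}\rho_l(\theta_j)\le\kappa\max_{1\le l\le j}\mathrm e^{-\lambda(t_j-t_l)}\rho_l(\vartheta)+\kappa_0\mathrm e^{-\lambda t_j}. \tag{4}
$$

This condition does not involve the plant, and $\gamma$ may be discontinuous. Section IV shows that it can be met for every model set.

Along an admissible solution, define for constant $\theta,\vartheta\in\Theta$

$$\varepsilon_\vartheta(t):=\phi(x(t))-\hat\phi(\vartheta,x(t)),\qquad \eta_{\theta\vartheta}(t):=\hat\phi(\theta,x(t))-\hat\phi(\vartheta,x(t)).$$

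**Definition 2 (Markov Property).** The solution has the Markov Property with positive constants $(H,b)$ if, for all $\theta,\vartheta\in\Theta$ and every interval $I\subset[0,\infty)$ of length $H$,

$$
|\dot\eta_{\theta\vartheta}|_I\le b\big(|\eta_{\theta\vartheta}|_I+|\varepsilon_\vartheta|_I+|d|_I\big). \tag{5}
$$

We also recall the Identifier Requirement of [1], in the asymptotic form in which it enters the proof given there. There is $\kappa_\theta>0$ and, for each solution and sampling sequence, a sequence $\theta_j^\star$, eventually in $\Theta$, with the following property. When the data are $(x(t_j),\phi(x(t_j)))+\delta_j$ with $\delta$ bounded,

$$
\limsup|\theta_j-\theta_j^\star|\le\kappa_\theta\limsup|\delta_j|. \tag{6}
$$

In this case we set $\varepsilon^\star:=\varepsilon_{\theta_j^\star}$ on $[t_j,t_{j+1})$.

### B. The Extended Observer

The gain $K=\operatorname{col}(K_1,\dots,K_{n+1})$ is chosen so that

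$$M:=\begin{pmatrix}A&B\\0&0\end{pmatrix}-K\begin{pmatrix}C&0\end{pmatrix}$$

is Hurwitz. The map $\psi$ is bounded and globally Lipschitz, and satisfies

$$\psi(\theta,x,\xi)=\partial_x\hat\phi(\theta,x)(Ax+B\xi)\quad\text{on }\Theta\times X\times\Xi.$$

It exists by Assumption 1, Lipschitz extension and truncation. A Lipschitz estimate for $\psi$ in all its arguments is also used in the proof of [1, Theorem 1].

Let $L\ge1$ bound $|\psi|$, the Lipschitz constant of $\psi$, and $|\partial_x\hat\phi|$ on $\Theta\times\operatorname{conv}X$. Solutions of (3) exist for all $t\ge0$.

## III. Main Result

Set $x_{n+1}:=\phi(x)$ and

$$
e_i:=g^{n+1-i}(\hat x_i-x_i)\quad(1\le i\le n+1),\qquad w:=\max\{g^n|\nu|,\,g^{n-1}|d_1|,\dots,|d_n|\}.
$$

For an identifier satisfying (4), let

$$E_\vartheta(t):=\mathrm e^{-\lambda t}\big(1+\kappa_0+|e(0)|\big)+\|\varepsilon_\vartheta\|_t+\|w\|_t.$$

For an identifier satisfying (6), let

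$$\omega_g:=\limsup_{j\to\infty}\ \sup\big\{|\varepsilon^\star(s)-\varepsilon^\star(s')|:\ s,s'\in[t_j,t_{j+1}),\ |s-s'|\le1/g\big\}.$$

**Theorem 1.** *Let Assumption 1 hold. There is $r>0$, depending only on $K$, for which the observer (3) has the following properties from every initial state.*

*1) Let the identifier satisfy the Fit Requirement with $(H,\lambda,\kappa)$. Let $b>0$ and $\overline T\le\min\{H,1/(2b)\}$. There are $g^\star,c>0$, depending only on $(K,L,H,\lambda,\kappa,b)$, such that for $g\ge g^\star$, every admissible solution with the Markov Property $(H,b)$ satisfies*

$$
|\hat x_i(t)-x_i(t)|\le r\,g^{i-n-1}\min_{\vartheta\in\Theta}E_\vartheta(t),\qquad t\ge0,\quad 1\le i\le n+1. \tag{7}
$$

*Moreover, the model held at time $t\ge H$ satisfies, for all $s\ge t$ and $\vartheta\in\Theta$,*

$$
|\phi(x(s))-\hat\phi(\theta(t),x(s))|\le c\,\mathrm e^{b(s-t)}\big(E_\vartheta(t)+|\varepsilon_\vartheta|_{[t,s]}+|d|_{[t,s]}\big). \tag{8}
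$$

*2) Suppose that, near $\Theta\times X$, the map $\hat\phi$ is analytic or, more generally, belongs to a quasianalytic Denjoy–Carleman class. For each $H>0$ there is $b$, depending only on $(\hat\phi,\Theta,X,H)$, such that every admissible solution has the Markov Property $(H,b)$. With this $b$, Claim 1 applies to all admissible solutions.*

*3) Let the identifier satisfy (6). There is $g^\star$, depending only on $(K,L,\kappa_\theta,\underline T)$, such that for $g\ge g^\star$ every admissible solution satisfies*

$$
\begin{aligned}
\limsup|\hat x_i-x_i|&\le r\,g^{i-n-1}\big(\omega_g+\limsup w\big),\qquad 1\le i\le n+1,\\
\limsup|\theta_j-\theta_j^\star|&\le r\kappa_\theta\big(\omega_g+\limsup w\big).
\end{aligned}\tag{9}
$$

*For this claim it suffices that $(x,\phi(x))$ is eventually in $X\times\Xi$.*

The proof is in Appendix A. In Claim 2, only the model set is required to be quasianalytic. The plant function $\phi$ is merely locally Lipschitz.

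For such a model set, one first chooses $H$ and $\lambda$ freely. Claim 2 gives $b$, which limits the sampling period. Section IV then supplies a finite-dimensional identifier, and $g$ is chosen last. If $\phi\in\mathcal M$ and $(d,\nu)=0$, the state and prediction errors decay like $\mathrm e^{-\lambda t}$, uniformly over all admissible solutions.

To compare Claim 3 with (2), let $L_\phi$ be a Lipschitz constant of $\phi$ on $X$. Then

$$\omega_g\le\min\big\{2\limsup|\varepsilon^\star|,\ g^{-1}(L_\phi+L)\limsup|\dot x|\big\}.$$

Thus (9) implies (2) for large $g$ and improves its first term by at least one power of $g$. That power can already be extracted from the intermediate estimates of [1]. The second term in the minimum shows that adaptation preserves the usual $O(1/g)$ accuracy of the extended state and passes it on to $\theta$. The first claim of [1, Theorem 1] does not depend on the identifier and remains valid.

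*Remark 1.* Claim 1 also covers non-analytic, nonlinearly parametrized models under persistent excitation. Suppose $|\eta_{\theta\vartheta}|_I\ge\alpha|\theta-\vartheta|$ for all $\theta,\vartheta\in\Theta$ and all intervals $I$ of length $H$. Since $|\dot\eta_{\theta\vartheta}|\le L|\theta-\vartheta|+2L|d|$, inequality (5) holds with $b=\max\{L/\alpha,2L\}$.

*Remark 2.* Under Claim 2, $\theta$ need not converge. If the excitation inequality of Remark 1 happens to hold on an interval $[t,s]$ with $t\ge H$, then (8) bounds $|\theta(t)-\vartheta|$. The tuning does not depend on the excitation level.

The next theorem, proved in Appendix B, shows what cannot be improved. An *estimator* is any map from output signals to estimate signals. It need not be causal.

**Theorem 2.** *1) Let Assumption 1 hold, let $n\ge2$, and let $2\le i\le n+1$. Suppose that for some $\vartheta\in\Theta$ the system $\dot x=Ax+B\hat\phi(\vartheta,x)$ has a constant or periodic solution $x^\circ$ with $(x^\circ,\hat\phi(\vartheta,x^\circ))$ in the interior of $X\times\Xi$. Then there is $c_0>0$ with the following property. If an estimator satisfies*

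$$
\limsup|\hat x_i-x_i|\le G_\nu\limsup|\nu|+G_\varepsilon\limsup|\varepsilon_\vartheta| \tag{10}
$$

*on all admissible solutions with $d=0$, where $G_\nu,G_\varepsilon\ge0$, then*

$$G_\varepsilon\ge c_0\max\{G_\nu,1\}^{-(n+1-i)/(i-1)}.$$

*2) Let $n=2$ and $p=1$. In every non-quasianalytic Denjoy–Carleman class there is a model set, affine in $\theta\in[0,1]$, for which the following holds with suitable $X$ and $\Xi$. No estimator satisfies, for any finite $G$,*

$$\limsup|\hat x_2-x_2|\le G\limsup|\nu|$$

*on all admissible solutions with $\phi\in\mathcal M$ and $d=0$.*

By the first part, a noise gain of order $g^{i-1}$ forces a model-error gain of order at least $g^{i-n-1}$. These are the orders in (7). They are also optimal in (9), because the constant identifier $\theta_j=\vartheta$ satisfies (6). By the second part, even $C^\infty$ regularity cannot replace quasianalyticity, whatever observer is used.

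## IV. On the Design of Identifiers

Fix $H,\lambda>0$ and let $N:=\lfloor H/\underline T\rfloor+1$. The two propositions below are proved in Appendix C.

### A. Recursive Least-Squares Identifiers

Let $\hat\phi(\theta,x)=\sigma(x)^\top\theta$, with $\sigma(x)\in\mathbb R^{n_\theta\times p}$. Take $z=(Z,\zeta)$ and

$$
Z^+=\mu Z+\sigma\sigma^\top,\qquad \zeta^+=\mu\zeta+\sigma\alpha_{\rm out},\qquad \gamma(z)\in\operatorname*{arg\,min}_{\vartheta\in\Theta}\big(\vartheta^\top Z\vartheta-2\vartheta^\top\zeta\big), \tag{11}
$$

where $\sigma$ is evaluated at $\Pi(\alpha_{\rm in})$. Up to the treatment of saturations, this is the recursion of [1] with no regularization and with the pseudoinverse replaced by minimization over $\Theta$. Any minimizer may be selected. The problem is convex if $\Theta$ is convex and the initial $Z$ is positive semidefinite.

**Proposition 1.** *If $0<\mu<\mathrm e^{-2\lambda\overline T}$, then (11) satisfies the Fit Requirement with $\kappa^2=p\mu^{-N}/(1-\mu\mathrm e^{2\lambda\overline T})$.*

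### B. Moving-Window Identifiers for Nonlinear Parametrizations

For a general model set, let $z$ be a shift register holding the last $N$ pairs $(\Pi(\alpha_{\rm in}),\alpha_{\rm out})$. Let $\gamma(z)$ be any global minimizer over $\Theta$ of the sum of their squared Euclidean residuals. This problem is in general nonconvex.

**Proposition 2.** *This identifier satisfies the Fit Requirement with $\kappa=\sqrt{pN}\,\mathrm e^{\lambda N\overline T}$.*

## V. Examples

### A. An Oscillator of Unknown Frequency

Let $n=2$, $p=1$, $\hat\phi(\theta,x)=-\theta x_1$ and $\Theta=[1,4]$, and let $X\times\Xi$ be a neighborhood of the origin. Consider the undisturbed solutions $x_1=R\cos(\sqrt{\theta_{\rm T}}\,t)$, with $\theta_{\rm T}\in\{1,4\}$ and $R>0$ small. We show that no identifier satisfying (6) makes the right-hand side of (2) vanish on all of them.

Fix the sampling times and $z_0$, and let $\theta_j^0$ be the response to zero data. For one of the two values of $\theta_{\rm T}$ we have $\limsup|\theta_j^0-\theta_{\rm T}|\ge3/2$. Zero data correspond to $|\delta_j|\le4R$, so (6) gives $\limsup|\theta_j^0-\theta_j^\star|\le4\kappa_\theta R$. For small $R$ it follows that $\limsup|\theta_j^\star-\theta_{\rm T}|\ge1$. Since $\varepsilon^\star=(\theta_j^\star-\theta_{\rm T})x_1$ on intervals of length at least $\underline T$, we obtain $\limsup|\varepsilon^\star|>0$.

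In contrast, Theorem 1 and Proposition 1 give exponential convergence and a linear noise gain with constants independent of $R$.

### B. Polynomial and Neural Models

The second example of [1] uses the regressor

$$\sigma(x)=\big(x_2,\ 3x_1^2x_2,\ (1-x_1^2)x_3-2x_1x_2^2\big)$$

without regularization, and the guarantee there is limited to sufficiently exciting solutions. Since $\sigma$ is polynomial, the identifier (11), tuned as in Theorem 1, covers all admissible solutions.

Networks $\hat\phi(\theta,x)=\sum_{k=1}^{k_0}a_k\tanh(v_k^\top x+c_k)$, with all weights adapted in a box, are analytic and in general not identifiable. They are covered by Proposition 2.

## VI. Conclusions

For bounded solutions of (1) and a quasianalytic model set with compact parameter set, robust adaptive observation needs neither excitation nor regularization. Fast sampling, high gain and a good fit to recent data suffice. For general model sets the constant $b$ is obtained by compactness, and we give no estimate of it. Quantitative bounds on $b$ and the extension to plants with inputs are left open.

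## Appendix

### A. Proof of Theorem 1

For each $\vartheta\in\Theta$, the signal $\varepsilon_\vartheta$ is locally absolutely continuous, and

$$\tfrac{d}{dt}\phi(x)=\dot\varepsilon_\vartheta+\psi(\vartheta,x,\phi(x))+\partial_x\hat\phi(\vartheta,x)d.$$

With $\bar B:=\operatorname{col}(0,\dots,0,I_p)$, equations (1) and (3) therefore give, almost everywhere,

$$
\dot e=gMe+gu+\bar B(v_\vartheta-\dot\varepsilon_\vartheta), \tag{12}
$$

where

$$
\begin{aligned}
u&:=g^nK\nu-\operatorname{col}(g^{n-1}d_1,\dots,d_n,0),\\
v_\vartheta&:=\psi(\theta,\hat x,\xi)-\psi(\vartheta,x,\phi(x))-\partial_x\hat\phi(\vartheta,x)d.
\end{aligned}
$$

We have $|u|\le(|K|+1)w$. Since $g\ge1$, also $|d|\le w$ and $|(\hat x-x,\xi-\phi(x))|\le|e|$. Fix $a_0,a_1>0$ with $|\mathrm e^{Ms}|\le a_0\mathrm e^{-2a_1s}$ for $s\ge0$.

**Proof of Claim 1.** Fix $\vartheta\in\Theta$. The constants $c_1,c_2$ below depend only on $(L,H,\lambda,\kappa,b)$. The functions $\mathrm e^{\lambda t}E_\vartheta(t)$ and $\mathrm e^{\lambda t}\|\cdot\|_t$ are nondecreasing. Hence a pointwise bound on a signal in terms of $E_\vartheta(t)$ and $\|\cdot\|_t$ is also a bound on its norm $\|\cdot\|_t$.

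*The extended observer.* For $g\ge\lambda/a_1$ and any signal $f$,

$$\int_0^t|\mathrm e^{gM(t-s)}|\,|f(s)|\,ds\le\frac{a_0}{a_1g}\|f\|_t.$$

Integration by parts gives

$$\int_0^t\mathrm e^{gM(t-s)}\bar B\dot\varepsilon_\vartheta\,ds=\bar B\varepsilon_\vartheta(t)-\mathrm e^{gMt}\bar B\varepsilon_\vartheta(0)+\int_0^tgM\mathrm e^{gM(t-s)}\bar B\varepsilon_\vartheta\,ds,$$

which has norm at most $(1+a_0+a_0|M|/a_1)\|\varepsilon_\vartheta\|_t$. Variation of constants in (12) now yields

$$
\|e\|_t\le r_0E_\vartheta(t)+\frac{a_0}{a_1g}\|v_\vartheta\|_t, \tag{13}
$$

with $r_0$ depending only on $K$.

*The identifier at the sampling times.* Let $t\ge H$ and $t\in[t_j,t_{j+1})$. Put $I=[t-H,t]$ and $\eta=\eta_{\theta_j\vartheta}$. Since $\overline T\le H$, we have $j\ge1$, and every point of $I$ is within $\overline T$ of some $t_l\in I$ with $1\le l\le j$. Let $S$ be the maximum of $|\eta(t_l)|$ over these sampling times.

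For $x\in X$ we have $|\Pi(\hat x)-x|\le2|\hat x-x|$. Hence, for every $\theta'\in\Theta$ and $l\ge1$,

$$
\big|\rho_l(\theta')-|\varepsilon_{\theta'}(t_l)|\big|\le3L|e(t_l)|. \tag{14}
$$

Let $Q:=\|\varepsilon_\vartheta\|_t+3L\|e\|_t$. By (14), $\rho_l(\vartheta)\le\mathrm e^{\lambda(t-t_l)}Q$ for $l\le j$. Since $\eta=\varepsilon_\vartheta-\varepsilon_{\theta_j}$, inequality (14) also gives

$$|\eta(t_l)|\le\rho_l(\theta_j)+\mathrm e^{\lambda(t-t_l)}Q.$$

The Fit Requirement then implies

$$
S\le\mathrm e^{\lambda H}\big((\kappa+1)Q+\kappa_0\mathrm e^{-\lambda t}\big). \tag{15}
$$

*From samples to derivatives.* Let $V:=|\varepsilon_\vartheta|_I+|d|_I$, so that $V\le\mathrm e^{\lambda H}E_\vartheta(t)$. By (5) and $b\overline T\le1/2$,

$$|\eta|_I\le S+\overline T|\dot\eta|_I\le S+\tfrac12(|\eta|_I+V).$$

Thus $|\eta|_I\le2S+V$ and $|\dot\eta|_I\le2b(S+V)$. With (15), this gives

$$
|\eta|_I+|\dot\eta|_I\le c_1\big(\|e\|_t+E_\vartheta(t)\big). \tag{16}
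$$

The function $\Delta:=\psi(\theta_j,x,\phi(x))-\psi(\vartheta,x,\phi(x))$ is continuous on $I$, and $|\Delta-\dot\eta|\le2L|d|$ almost everywhere. Therefore $|\Delta(t)|\le|\dot\eta|_I+2L|d|_I$. For $t<H$ we use instead $|\Delta(t)|\le2L\le2L\mathrm e^{\lambda H}E_\vartheta(t)$. Since $|v_\vartheta(t)|\le L|e(t)|+|\Delta(t)|+Lw(t)$, we obtain

$$
\|v_\vartheta\|_t\le c_2\big(\|e\|_t+E_\vartheta(t)\big),\qquad t\ge0. \tag{17}
$$

*Closing the loop.* Take $g^\star=\max\{1,\lambda/a_1,2a_0c_2/a_1\}$. As $\|e\|_t$ is finite, (13) and (17) give

$$\|e\|_t\le(2r_0+1)E_\vartheta(t).$$

This holds for every $\vartheta\in\Theta$, which proves (7).

For (8), keep $t\ge H$ and $\eta=\eta_{\theta_j\vartheta}$ fixed. Put $Y(\tau):=|\eta|_{[t-H,\tau]}$ and $V':=|\varepsilon_\vartheta|_{[t-H,s]}+|d|_{[t-H,s]}$. By (5) and continuity of $Y$, we have $|\dot\eta(\tau)|\le b(Y(\tau)+V')$ for almost every $\tau\in[t,s]$. Gronwall's inequality gives

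$$|\varepsilon_{\theta_j}(s)|\le Y(s)+V'\le\mathrm e^{b(s-t)}\big(Y(t)+V'\big).$$

By (16), $Y(t)\le c_1(2r_0+2)E_\vartheta(t)$. Also $V'\le V+|\varepsilon_\vartheta|_{[t,s]}+|d|_{[t,s]}$. This proves (8). ∎

**Proof of Claim 2.** Near the compact set $\mathcal K:=\Theta\times\Theta\times X$, define

$$h_0(\theta,\vartheta,x):=\hat\phi(\theta,x)-\hat\phi(\vartheta,x),\qquad h_{k+1}:=\mathcal Dh_k:=(\partial_xh_k)\big(Ax+B\hat\phi(\vartheta,x)\big).$$

These maps belong to the same class as $\hat\phi$.

**Lemma 1.** *There are $m\ge2$ and $\Lambda\ge1$ such that $|h_m|\le\Lambda\max_{k<m}|h_k|$ on $\mathcal K$.*

*Proof.* It suffices to find, for each $a\in\mathcal K$, an integer $m_a\ge1$ and a neighborhood $V_a$ such that, for every $k\ge m_a$,

$$
|h_k|\le C_{a,k}\max_{l<m_a}|h_l|\quad\text{on }V_a. \tag{18}
$$

Indeed, finitely many $V_a$ cover $\mathcal K$, and we take $m\ge2$ at least as large as the corresponding $m_a$. It is important that $V_a$ does not depend on $k$.

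In the analytic case, the ring of germs at $a$ is Noetherian. So for some $m_a$, each component of $h_{m_a}$ is a combination of the components of $h_0,\dots,h_{m_a-1}$, with coefficients analytic on a ball around $a$. Applying the derivation $\mathcal D$ repeatedly shows the same for every $h_k$, on the same ball. This gives (18) on a smaller ball.

In the quasianalytic case, we use that the ring of formal power series is Noetherian. Choose $m_a$ so that the Taylor series at $a$ of all components of all $h_k$ lie in the ideal generated by those of the components $f_1,\dots,f_s$ of $h_0,\dots,h_{m_a-1}$. If this ideal is zero, all $h_k$ vanish on a common ball around $a$, and (18) holds.

Otherwise, let $\pi$ be the map given by Fact 1 of Appendix D for $f_1,\dots,f_s$. Take $a'\in\pi^{-1}(a)$ and a coordinate cube centered at $a'$, with coordinates $\tau$, on which the $f_l\circ\pi$ generate the ideal of a monomial $\tau^\beta$.

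Let $f$ be any component of any $h_k$. The Taylor series of $f\circ\pi$ at $a'$ is divisible by $\tau^\beta$. Hence, for $l<\beta_i$, the restriction of $\partial_{\tau_i}^l(f\circ\pi)$ to $\{\tau_i=0\}$ has zero Taylor series at $a'$. By quasianalyticity it vanishes on that whole slice of the cube. Taylor's formula, applied in each variable in turn, shows that $f\circ\pi$ equals $\tau^\beta$ times a smooth function on the cube.

On the concentric open cube of half the size, which does not depend on $f$, we conclude that

$$|f\circ\pi|\le C|\tau^\beta|\le C'\max_l|f_l\circ\pi|.$$

Finitely many such smaller cubes cover $\pi^{-1}(a)$. As $\pi$ is proper and surjective, their images cover a neighborhood $V_a$ of $a$. This proves (18). ∎

Let $L_1\ge1$ bound $|\partial_xh_k|$ on $\mathcal K$ for $k<m$. Take an admissible solution, parameters $\theta,\vartheta\in\Theta$, and a compact interval $J$ of length $\ell:=\min\{H,1/(2\Lambda)\}$. Set

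$$\eta_k(t):=h_k(\theta,\vartheta,x(t)),\qquad D:=L_1\big(|\varepsilon_\vartheta|_J+|d|_J\big).$$

Since $\dot x=Ax+B\hat\phi(\vartheta,x)+B\varepsilon_\vartheta+d$, we have $|\dot\eta_k-\eta_{k+1}|_J\le D$ for $k<m$.

Let $q\in C^m(J)$ solve $q^{(m)}=\eta_m$, with $q^{(k)}=\eta_k$ at the left endpoint of $J$ for $k<m$. Then

$$|q^{(k)}-\eta_k|_J\le\ell\big(|q^{(k+1)}-\eta_{k+1}|_J+D\big).$$

As $\ell\le1/2$, downward induction gives $|q^{(k)}-\eta_k|_J\le D$ for $k\le m$.

Put $U:=\max_{k<m}|q^{(k)}|_J$. By Lemma 1, all of $q',\dots,q^{(m)}$ are bounded on $J$ by $\Lambda(U+D)$. For $k<m$, apply the mean value theorem to a $k$-th finite difference with step $\ell/m$. It shows that each component of $q^{(k)}$ has modulus at most $(2m/\ell)^k|q|_J$ at some point of $J$. Integrating from that point gives

$$U\le(2m/\ell)^m\big(|\eta_0|_J+D\big)+\ell\Lambda(U+D).$$

Since $\ell\Lambda\le1/2$ and $m\ge2$, it follows that

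$$|\dot\eta_0|_J\le U+2D\le2(2m/\ell)^m\big(|\eta_0|_J+D\big)+3D.$$

Every interval of length $H$ is a finite union of subintervals of length $\ell$. Hence (5) holds with $b=L_1\big(2(2m/\ell)^m+3\big)$. ∎

**Proof of Claim 3.** We may assume that $\bar w:=\limsup w$ is finite. Start at a time $s_0$ after which $w$ is bounded, $\theta_j^\star\in\Theta$ and $(x,\phi(x))\in X\times\Xi$. Use (12) with $\vartheta=\theta_j^\star$ on each interval $(t_j,t_{j+1})$. Its forcing terms are bounded, so $\bar e:=\limsup|e|$ is finite. By (6),

$$
\limsup|\theta_j-\theta_j^\star|\le\kappa_\theta\bar e,\qquad \limsup|v_{\theta^\star}|\le L\big((1+\kappa_\theta)\bar e+\bar w\big). \tag{19}
$$

Let $\Gamma$ be a locally absolutely continuous function with $\dot\Gamma=\dot\varepsilon_{\theta_j^\star}$ on each $(t_j,t_{j+1})$. Let $g\ge1/\underline T$, so that an interval of length $1/g$ has at most one sampling time in its interior. Given $\omega'>\omega_g$, we may increase $s_0$ so that

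$$|\Gamma(t)-\Gamma(s)|\le2\omega'\big(1+g(t-s)\big),\qquad t\ge s\ge s_0.$$

Integration by parts gives

$$
\begin{aligned}
\int_{s_0}^t\mathrm e^{gM(t-s)}\bar B\dot\Gamma\,ds={}&\mathrm e^{gM(t-s_0)}\bar B\big(\Gamma(t)-\Gamma(s_0)\big)\\
&-\int_{s_0}^tgM\mathrm e^{gM(t-s)}\bar B\big(\Gamma(t)-\Gamma(s)\big)ds.
\end{aligned}
$$

The first term tends to zero. The second is bounded by $2\omega'a_0|M|\int_0^\infty(1+s)\mathrm e^{-2a_1s}ds$. Letting $\omega'\downarrow\omega_g$, we obtain from (12) and (19)

$$\bar e\le r_1(\omega_g+\bar w)+\frac{a_0L(1+\kappa_\theta)}{2a_1g}(\bar e+\bar w),$$

where $r_1$ depends only on $K$. For $g\ge\max\{1,1/\underline T,a_0L(1+\kappa_\theta)/a_1\}$ this gives $\bar e\le(2r_1+1)(\omega_g+\bar w)$. Together with (19), this proves (9). The theorem holds with $r=2\max\{r_0,r_1\}+1$. ∎

### B. Proof of Theorem 2

*Part 1.* Let $P$ be the least period of $x^\circ$, or $P=2\pi$ if $x^\circ$ is constant. Put $G=\max\{G_\nu,1\}$, and let $\Omega$ be the least multiple of $2\pi/P$ with $\Omega\ge\max\{L,(2G)^{1/(i-1)}\}$. Then

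$$
\Omega\le(L+2+2\pi/P)\,G^{1/(i-1)}. \tag{20}
$$

For a unit vector $v\in\mathbb R^p$ and a small $\alpha>0$, let

$$q(t):=\alpha v\sin\Omega t,\qquad x:=x^\circ+(q,\dot q,\dots,q^{(n-1)}).$$

The curve $x$ is a $C^1$ embedding of a circle. If $x^\circ$ is constant, this holds because $n\ge2$. Otherwise, $x^\circ$ embeds $\mathbb R/P\mathbb Z$ by uniqueness of solutions, and embeddings of a circle are stable under small $C^1$ perturbations.

Consequently, the formula

$$\phi(x(t)):=\hat\phi(\vartheta,x^\circ(t))+q^{(n)}(t)$$

defines a Lipschitz function on the curve. Extend it to a Lipschitz function on $\mathbb R^{np}$. For small $\alpha$, the tuple $(\phi,x,0,0)$ is admissible, and

$$|\varepsilon_\vartheta|\le\alpha\Omega^n+L\alpha\Omega^{n-1}\le2\alpha\Omega^n.$$

The admissible solution $(\hat\phi(\vartheta,\cdot),x^\circ,0,q)$ has the same output and has $\varepsilon_\vartheta=0$. The estimator returns the same signal for both, so (10) gives

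$$\alpha\Omega^{i-1}=\limsup|q^{(i-1)}|\le G_\nu\alpha+2G_\varepsilon\alpha\Omega^n.$$

As $G_\nu\le\Omega^{i-1}/2$, we get $G_\varepsilon\ge\Omega^{i-n-1}/4$. The claim follows from (20).

*Part 2.* The class contains a nonzero compactly supported function $\chi$ on $\mathbb R$. After translating it and multiplying it by a constant, we may assume that $\min\operatorname{supp}\chi=1$ and $|\chi'|\le1/2$. Then $\Phi(u):=u+\chi(u)$ is a diffeomorphism of $\mathbb R$. Define

$$\phi_0(x):=-x_1,\qquad \phi_1(x):=\frac{\Phi''(u)}{\Phi'(u)^2}\,x_2^2-u\,\Phi'(u),\quad u=\Phi^{-1}(x_1).$$

The model $\hat\phi(\theta,\cdot):=(1-\theta)\phi_0+\theta\phi_1$ belongs to the class.

For $R\in(1,2]$ let $u(t)=R\cos t$. Then $(u,\dot u)$ solves (1) with $\phi=\phi_0$, and $(\Phi(u),\Phi'(u)\dot u)$ solves (1) with $\phi=\phi_1$, in both cases with $d=0$. Choose $X$ and $\Xi$ so that all these solutions are admissible.

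The two solutions differ by $(q,\dot q)$, where $q(t):=\chi(R\cos t)$. The first with $\nu=q$ and the second with $\nu=0$ have the same output. An estimator with gain $G$ would therefore give, by periodicity,

$$\sup|\dot q|\le G\sup|q|.$$

The function $q$ is not identically zero, and it vanishes at distance at least $\arccos(1/R)$ from $2\pi\mathbb Z$. Hence $\sup|q|\le\arccos(1/R)\sup|\dot q|$. It follows that $G\arccos(1/R)\ge1$, which fails as $R\downarrow1$. ∎

### C. Proofs of Propositions 1 and 2

Fix $j\ge1$ and $\vartheta\in\Theta$, and let $R$ be the maximum on the right-hand side of (4). Then $\rho_l(\vartheta)\le\mathrm e^{\lambda\overline T(j-l)}R$ for $1\le l\le j$. Every index $l$ on the left-hand side of (4) satisfies $j-l<N$.

For Proposition 1, let $J_0(\vartheta):=\vartheta^\top Z_0\vartheta-2\vartheta^\top\zeta_0$. Up to an additive constant, the function minimized by $\theta_j$ is $\mu^jJ_0$ plus the sum of the squared Euclidean residuals with weights $\mu^{j-l}$. Comparing its values at $\theta_j$ and $\vartheta$ gives, for $0\le j-l<N$ and $l\ge1$,

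$$\mu^N\rho_l(\theta_j)^2\le p\sum_{k=1}^j\mu^{j-k}\rho_k(\vartheta)^2+2\mu^j\max_\Theta|J_0|\le\frac{pR^2}{1-\mu\mathrm e^{2\lambda\overline T}}+2\mathrm e^{-2\lambda t_j}\max_\Theta|J_0|.$$

Taking square roots gives (4), with $\kappa_0^2=2\mu^{-N}\max_\Theta|J_0|$.

For Proposition 2, minimality shows that each residual of $\theta_j$ in the register is at most $\sqrt{pN}$ times the largest residual of $\vartheta$ in it. The residuals of $\vartheta$ on actual data are at most $\mathrm e^{\lambda N\overline T}R$. Let $R_0$ bound the residuals on the initial entries, uniformly over $\Theta$. These entries are present only when $j<N$, and then $R_0\le R_0\mathrm e^{\lambda N\overline T}\mathrm e^{-\lambda t_j}$. Thus (4) holds with $\kappa_0=\kappa R_0$. ∎

### D. Basics of Denjoy–Carleman Classes

Let $(m_k)$ be a positive logarithmically convex sequence with $m_0=1$ and $\sup_{k\ge1}(m_{k+1}/m_k)^{1/k}<\infty$. The associated *Denjoy–Carleman class* consists of the smooth functions that satisfy, on each compact subset of their domain,

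$$|\partial^\beta f|\le c^{|\beta|+1}\,\beta!\,m_{|\beta|}$$

for some $c$ and all multi-indices $\beta$. Here $|\beta|$ is the length of $\beta$. The sequence $m_k\equiv1$ gives the analytic functions.

Each class is an algebra containing the analytic functions. It is closed under differentiation, composition, reciprocals of nonvanishing functions and inversion of diffeomorphisms [16, Sections 2–4].

The class is *quasianalytic* if a function in it with zero Taylor series at one point vanishes on the connected component of its domain containing that point. A non-quasianalytic class contains nonzero compactly supported functions [17, Section 1.3].

We use the following local form of the principalization theorem of Bierstone and Milman.

**Fact 1** ([16, Theorem 5.9]). *Let $f_1,\dots,f_s$ belong to a quasianalytic class on a ball around $a$, and suppose they are not all identically zero. There are a neighborhood $W$ of $a$ and a proper surjective map $\pi:W'\to W$ of the same class, which is a finite composition of blowings-up, with the following property. Near each point of $W'$, the ideal generated by the $f_l\circ\pi$ is generated by a monomial in suitable coordinates of the class centered at that point.*
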